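\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ni}{N_{\mathrm{item}}}
\newcommand{\Nus}{N_{\mathrm{user}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Private Learning of Markov Chains from Short Trajectories:\\
A Sharp Cutoff and Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Guzm\'an and Ullah study private estimation of an $S$-state transition matrix from $N$ trajectories of length $T$ with arbitrary initial states. We determine how far $T$ can be reduced by increasing $N$. Suppose that the stationary probabilities are at least $p$, where $p\le 1/(4S)$, and that the pseudo-spectral gap is at least $\gamma$, where $\gamma\le1/2$. There is a cutoff at $T_*=2\ln p/\ln(1-\gamma)$. For $T\ge 2T_*$, $S$ above a constant and error below a constant, we find the item-level sample complexity up to universal constants, which closes their mixing-term gap. Below $T_*$ their item-level upper bound fails. For example, if $p=1/(4S)$, $\gamma\le1/S$ and $T=\theta T_*$ with $\theta<1$, then $N=\exp(\Theta(S^{1-\theta}))$ is necessary and sufficient at fixed small error and fixed privacy. Reversible chains behave differently. For fixed $\gamma$ and fixed small error, and for $\ln(1/p)\ll S\ll 1/p$, they are learnable down to length $\ln(1/p)/\operatorname{artanh}\sqrt\gamma$ and no further. Above this length we compute the exact exponent of $1/p$ in $N$, for $T$ of order $\ln(1/p)$, under both item-level and user-level privacy. The main tool is a sharp lower bound on transition probabilities before mixing that assumes only reversibility and a spectral gap.
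\end{abstract}

\section{Introduction}

Logs of sessions, trips or conversations usually contain many sequences, each of them short. These sequences do not start in equilibrium, and often they all start in the same state. A state far from the start is then seen only when some user reaches it unusually fast. Under differential privacy (DP) \cite{DMNS} one such user is not enough, since no single observation may have much influence on the estimate.

Gupta, Guzm\'an and Ullah \cite{GGU} introduced the problem of privately learning a Markov chain from $N$ independent trajectories of length $T$ with arbitrary initial distributions. Let $p$ and $\gamma$ be lower bounds on the stationary probabilities and on the pseudo-spectral gap. For maximum row-wise $\ell_1$ error $\alpha$ under item-level $\eps$-DP, they state the upper bound
\begin{equation}\label{eq:H}
N=\widetilde O\Bigl(\frac{H}{pT}\Bigr),\qquad\text{where}\quad
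H:=\frac S{\alpha^2}+\frac S{\alpha\eps}+\frac{\ln S}{\gamma},
\end{equation}
with no condition on $T$. They show that the first two terms are necessary up to logarithms. Their nearly tight user-level bounds require $T=\widetilde\Omega(1/(\gamma p))$. They leave open whether the third term of $H$ is needed, and how many users are needed when $T$ is small.

Some condition on $T$ is unavoidable in \eqref{eq:H}, because a state that cannot be reached in $T$ steps is never observed. It is also folklore that a burn-in of $O(\gamma^{-1}\ln(1/p))$ steps removes the effect of the initial state. Neither observation says whether this much burn-in is needed when users are plentiful. This leads to the following question.
\begin{quote}
\emph{How short can the trajectories be, and how many additional users does each reduction in length cost?}
\end{quote}
Our answers are stated in terms of
\[
\Lambda:=\ln\frac1p,\qquad \lambda:=\sqrt{1-\gamma},\qquad
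T_*:=\frac{\Lambda}{\ln(1/\lambda)},\qquad
z:=\frac{\lambda^T}{p}=\lambda^{T-T_*},\qquad
\kappa:=\operatorname{artanh}\sqrt\gamma .
\]
Thus $T_*\approx2\Lambda/\gamma$ for small $\gamma$, and $z>1$ exactly when $T<T_*$. Unless stated otherwise we assume, for a universal constant $S_0$, that
\begin{equation}\label{eq:standing}
S\ge S_0,\qquad Sp\le\tfrac14,\qquad \gamma\le\tfrac12,\qquad \alpha\le\tfrac1{160},\qquad 0\le\delta\le\eps\le1 .
\end{equation}

\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
\textbf{Chains} & \textbf{Regime} & \textbf{Number of users} & \textbf{Theorem}\\
\midrule
General & $T\ge2T_*$ & $\Theta(\lceil H/(pT)\rceil)$, item level & \ref{thm:above}\\
General & $C\ln S\le z\le c\min\{1/\gamma,S/\Lambda^2\}$ & $(\gamma H/p)\,e^{\Theta(z)}$, item level & \ref{thm:below}\\
General & $z\ge C/\gamma$ and $S\ge6\Lambda/\gamma$ & $\infty$, even without privacy & \ref{thm:below}\\
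\midrule
Reversible & $T/\Lambda\to a>1/\kappa$ & $\eps^{-1}p^{-\psi(a,\sigma)+o(1)}$, both levels & \ref{thm:rev}\\
Reversible & $T/\Lambda\to a<1/\kappa$ & $\infty$, even without privacy & \ref{thm:rev}\\
\bottomrule
\end{tabular}
\caption{User complexity with arbitrary initial distributions, under \eqref{eq:standing}. In the last two rows $\gamma$ and $\alpha$ are fixed, $p\to0$, $S=p^{-\sigma+o(1)}$ and $\Lambda\ll S\ll1/p$. The exponent $\psi$ is defined in \eqref{eq:psi}.}
\label{tab}
\end{table}

\paragraph{Our contributions.} Table~\ref{tab} summarizes the results.
\begin{itemize}[leftmargin=1em]
\item \textbf{A cutoff for general chains.} For $T\ge2T_*$, the rate $H/(pT)$ is correct up to universal constants, including its mixing term. Below $T_*$ the cost is exponential in $z$ in the range shown in the table, and hence doubly exponential in $\gamma(T_*-T)$. With enough states it then becomes infinite. In particular, the item-level upper bound of \cite{GGU} does not hold for all $T$, and the leading constant in $T_*$ cannot be lowered.

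\item \textbf{Exact exponents for reversible chains.} In the asymptotic regime of the table, reversible chains can be learned from $\mathrm{poly}(1/p)/\eps$ trajectories of length $a\Lambda$ for every $a>1/\kappa$, and from no number of trajectories when $a<1/\kappa$. For small $\gamma$ the threshold is about $\Lambda/\sqrt\gamma$, compared with $2\Lambda/\gamma$ for general chains. We find the exact degree of the polynomial. It is the same for item-level and user-level privacy, pure or approximate.

\item \textbf{Transition probabilities before mixing.} For reversible chains with a fixed spectral gap, we find the optimal exponent in a lower bound on the probability of passing between two small sets within a given time (Theorem~\ref{thm:kernel}).
\end{itemize}

\subsection{Overview of techniques}

\paragraph{From rare edges to private lower bounds.}
We attach a sign to each state and slightly correlate the signs across chosen edges. This preserves reversibility and the gap condition. Each edge now hides one bit, and a private learner must see the edge crossed $\Omega(1/\alpha^2+1/(\alpha\eps))$ times to recover that bit. It remains to find chains in which some edges are crossed as rarely as possible.

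\paragraph{General chains.}
The hard chain consists of a one-way path into a hub and a one-way path out of it. The holding times are chosen so that the total passage time is both long and concentrated. For the upper bound we prove a Harnack inequality. It shows that in $O(1/\gamma)$ steps any chain spreads an $e^{-O(z)}$ fraction of its mass over a set of stationary measure $\Omega(zp)$. From such a set, the usual $L^2$ estimate needs only the time that remains.

\paragraph{Reversible chains.}
Here the hard chain is a biased walk on a path, and the work lies in showing that no chain is worse. An inequality for resolvents shows that mass spreads at least as well as under the biased walk, but at a time that we do not control. We localize the inequality so that it can be applied in many short stages, and we adjust the discount rate between stages to meet the deadline $T$.

\subsection{Related Work}

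The closest work is \cite{GGU}. Their item-level proof uses occupancy bounds of Leskel\"a and Dreveton \cite{LD}. For non-stationary starts those bounds contain a term proportional to the number of trajectories (\cite[Theorem~3.1 and Proposition~6.3]{LD}). This term is absent from the restatement in \cite{GGU}, which explains the conflict with Theorem~\ref{thm:below}. Our results do not contradict their long-trajectory user-level theorems.

For one trajectory and no privacy, Wolfer and Kontorovich \cite{WK} proved a coupon-collector lower bound of order $S\ln S/\gamma$, and Chan, Ding and Li \cite{CDL} related learning to cover times. The mixing term in Theorem~\ref{thm:above} uses the same idea. Bensimon, Kontorovich and Wolfer \cite{BKW} avoid mixing assumptions by changing the loss. User-level learning from i.i.d.\ samples, where there is no initial state, is studied in \cite{GKKMMZ,KMMMU}. Our estimator is the Laplace estimator of \cite{GGU}, with optional thresholding as in \cite{KKMN}. Our reduction combines a weighted version of $2$-lifts \cite{BL} with the private Assouad method \cite{ASZ}.

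The time $T_*$ comes from the classical $L^2$ mixing bound \cite{LP,Paulin}, and $\Lambda/\kappa$ is the Chebyshev bound on the diameter \cite{CFM}. The time $\Lambda/(\kappa\sqrt\gamma)$, where our exponent $\psi(a,0)$ reaches $1$, corresponds to the entropy bound of Gou\"ezel, Math\'eus and Maucourant \cite{GMM} and to cutoff on Ramanujan graphs \cite{LuP}. Theorem~\ref{thm:kernel} gives the optimal curve between these last two times, which to our knowledge is new. Mossel, Oleszkiewicz and Sen \cite{MOS} lower-bound the probability of passing between small sets under a modified log-Sobolev inequality, which we do not assume. Testing a supersolution against its own powers goes back to Moser \cite{Moser}, and the symmetrization in Lemma~\ref{lem:local} follows the ideas of \cite{GMM,MOS}. Our rule for adjusting the discount rate is the virtual-queue method \cite{Neely}.

\subsection{Preliminaries}

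Let $P$ be an ergodic transition matrix with stationary distribution $\pi$, and let $\Pi$ be the matrix whose rows all equal $\pi$. We write $Q_{ij}=\pi_iP_{ij}$, $P^*_{ij}=Q_{ji}/\pi_i$, $\pi(f)=\sum_i\pi_if(i)$ and $\langle f,g\rangle=\pi(fg)$. Norms without a subscript are norms and operator norms of $L^2(\pi)$. The chain is reversible if $P=P^*$. The pseudo-spectral gap \cite{Paulin} is
\[
\gamma_{ps}(P)=\max_{k\ge1}\frac{1-\norm{P^k-\Pi}^2}{k}.
\]
The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $u\wedge v=\min\{u,v\}$. Note that $\lambda=1/\cosh\kappa$.

\paragraph{Problem formulation.}
Let $\mathcal C(S,p,\gamma)$ be the class of ergodic chains on $[S]$ with $\min_i\pi_i\ge p$ and $\gamma_{ps}\ge\gamma$. The data are $N$ independent trajectories $(X_0,\dots,X_{T-1})$. An estimator $\widehat P$ is \emph{accurate} if, for every $P$ in the class and all initial distributions,
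\[
\rho(\widehat P,P):=\max_i\norm{\widehat P_{(i,\cdot)}-P_{(i,\cdot)}}_1\le\alpha
\quad\text{with probability at least }3/4 .
\]
It is $(\eps,\delta)$-DP if $\PP(\widehat P(D)\in E)\le e^\eps\,\PP(\widehat P(D')\in E)+\delta$ for all events $E$ and all neighboring datasets $D,D'$. Item-level neighbors differ in one entry of one trajectory, and user-level neighbors differ in one trajectory.

Let $\Ni$ and $\Nus$ be the least $N$ for which an accurate private estimator exists, or $\infty$ if there is none. The superscript ``rev'' restricts the class to reversible chains. By group privacy, in either class,
\begin{equation}\label{eq:group}
\Ni(\eps,\delta)\le\Nus(\eps,\delta)\le\Ni(\eps/T,0).
\end{equation}
All our upper bounds hold with $\delta=0$, and all our lower bounds hold with $\delta=\eps$.

\section{Learning General Markov Chains}\label{sec:general}

We first consider trajectories longer than $T_*$.

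\begin{theorem}[Above the cutoff]\label{thm:above}
If $T\ge T_*+24/\gamma$, then
\[
\frac{cH}{pT}\ \le\ \Ni\ \le\ \Bigl\lceil\frac{CH}{p\,(T-T_*)}\Bigr\rceil .
\]
The lower bound holds for every $T$, and also for reversible chains.
\end{theorem}

Since $T_*\ge\Lambda/\gamma\ge24/\gamma$ for large enough $S_0$, the two bounds match whenever $T\ge2T_*$.

\begin{proof}[Proof sketch]
After $T_*+O(1/\gamma)$ steps most trajectories can be coupled to stationary ones, to which \cite{LD} applies. The first two terms of the lower bound come from hiding $\Omega(S)$ bits in one rare row. For the third we use $\Omega(S)$ rare pairs of states, each entered at rate $2\gamma p$, all of which must be visited.
\end{proof}

The full proof is in Appendix~\ref{app:above}. The next theorem describes what happens to shorter trajectories.

\begin{theorem}[Below the cutoff]\label{thm:below}
\leavevmode
\begin{enumerate}[label=(\roman*)]
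\item If $C\le z\le cS/\Lambda^2$, then
$\displaystyle \Ni\ge\frac{e^{cz}}{p}\Bigl(1+\frac\gamma{\alpha^2}+\frac{\gamma}{\alpha\eps}\Bigr)$.
\item If $1\le z\le c\min\{1/\gamma,1/p\}$, then
$\displaystyle \Ni\le\frac{e^{Cz}}{p}\Bigl(\ln S+\frac{\gamma S}{\alpha^2}+\frac{\gamma S}{\alpha\eps}\Bigr)$.
\item If $z\ge C/\gamma$ and $S\ge6\Lambda/\gamma$, then no estimator, private or not, is accurate for any $N$.
\end{enumerate}
\end{theorem}

The two brackets differ by a factor of at most $S$, which is absorbed into the exponential once $z\ge C\ln S$. By \eqref{eq:group}, the same bounds hold for $\Nus$ if $\gamma S/(\alpha\eps)$ in (ii) is replaced by $\Lambda S/(\alpha\eps)$, because $\gamma T\le2\Lambda$ there.

As an example, fix $\alpha$, $\eps$ and $\theta\in(0,1)$, and take $p=1/(4S)$ and $T=\lfloor\theta T_*\rfloor$. Then $z=\Theta(S^{1-\theta})$. So $\exp(\Omega(S^{1-\theta}))$ users are necessary for every $\gamma$, and $\exp(O(S^{1-\theta}))$ suffice if $\gamma\le1/S$. The bound \eqref{eq:H} would give $\widetilde O(S^2)$.

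\begin{proof}[Proof sketch]
For (i), let $n$ be a small multiple of $z$. The $j$-th state on the path into the hub is left with probability $\gamma(n+j)$, up to a cap, and the path out of the hub is the time reversal. The passage time has mean above $T+5/\gamma$ and variance $O(1/(n\gamma^2))$, so it is at most $T$ with probability at most $e^{-n}$. When $n\ge1/\gamma$ it is deterministic, which gives (iii). For (ii), we apply the Harnack inequality to $P$ at the initial state and to $P^*$ at the target, and we join the two resulting functions by the $L^2$ estimate.
\end{proof}

The full proof is in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Learning Reversible Markov Chains}\label{sec:rev}

One-way paths are impossible in a reversible chain, and the answer changes. For $a>1/\kappa$ and $\sigma\in[0,1]$, define
\begin{equation}\label{eq:psi}
\ell(r):=\ln\frac{\cosh r\kappa}{\cosh\kappa},\qquad
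\psi(a,\sigma):=\sup_{r\ge1}\Bigl\{r+\frac\sigma2\,[3-r]_+-a\,\ell(r)\Bigr\},\qquad \psi(a):=\psi(a,0).
\end{equation}
Differentiating in $r$ shows that $\psi(a)=1$ for $a\ge1/(\kappa\tanh\kappa)$, and that otherwise
\begin{equation}\label{eq:kl}
\psi(a)=1+a\cdot\mathrm{kl}\Bigl(\frac{1+1/(a\kappa)}2,\ \frac{1+\tanh\kappa}2\Bigr),
\end{equation}
where $\mathrm{kl}$ is the binary relative entropy. In particular, $\psi(a)$ is jointly continuous in $(a,\kappa)$ on $\{a\kappa>1\}$.

\begin{theorem}[Exact exponent]\label{thm:rev}
Fix $\gamma\le1/2$, $\alpha\le1/160$, $a>0$ and $\sigma\in[0,1]$. Let $p\to0$ with
\[
T/\Lambda\to a,\qquad (\ln S)/\Lambda\to\sigma,\qquad S/\Lambda\to\infty,\qquad Sp\to0 .
\]
If $a<1/\kappa$, then for small $p$ no estimator, private or not, is accurate on the reversible class for any $N$. If $a>1/\kappa$, then uniformly in $0\le\delta\le\eps\le1$, both $\Ni^{\mathrm{rev}}$ and $\Nus^{\mathrm{rev}}$ equal
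\[
\eps^{-1}\,p^{-\psi(a,\sigma)+o(1)} .
\]
\end{theorem}

For comparison with the previous example, take $\sigma=1$ and $T=\lfloor\theta T_*\rfloor$. As $\gamma\to0$ we have $a\ell(r)\to\theta(r^2-1)$, so the exponent of $S$ tends to
\[
\begin{cases}
2, & \theta\ge1/4,\\
3/2+\theta+1/(16\theta), & 1/8\le\theta\le1/4,\\
\theta+1/(4\theta), & 0<\theta\le1/8 .
\end{cases}
\]
In this limit the exponent in \eqref{eq:H} remains correct for reversible chains down to $T_*/4$, and no further.

\begin{proof}[Proof sketch]
A row with $k$ significant entries needs about $k/\eps$ visits. In a reversible chain these $k$ neighbors also lead back to the row, so a row with many entries is easier to reach. Theorem~\ref{thm:kernel} below quantifies this. The resulting exponent is convex in $\ln k$, so the worst case is $k=1$ or $k\asymp S$. This accounts for the term $[3-r]_+$. Both cases are realized by a biased walk whose last state is split into $k$ copies.
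\end{proof}

The full proof is in Appendix~\ref{app:rev}.

\section{Transition Probabilities before Mixing}\label{sec:kernel}

The following inequality does not involve privacy, the number of states or the smallest stationary probability.

\begin{theorem}\label{thm:kernel}
Fix $\gamma\le1/2$, $a>1/\kappa$ and $\xi>0$. There is $A=A(\gamma,a,\xi)$ with the following property. Let $P$ be a finite ergodic reversible chain with $\gamma_{ps}(P)\ge\gamma$, and let $\phi_1,\phi_2$ be $[0,1]$-valued functions with $\pi(\phi_1)\pi(\phi_2)=e^{-2D}$. Then
\[
\max_{0\le t\le aD+A}\ \langle\phi_1,P^t\phi_2\rangle\ \ge\ A^{-1}e^{-(1+\psi(a)+\xi)D}.
\]
The statement is false for every $\xi<0$.
\end{theorem}

For indicators of sets $B_1$ and $B_2$, the inner product is $\PP_\pi(X_0\in B_1,X_t\in B_2)$. When both sets are small, the expander mixing lemma gives a positive lower bound only for $a\ge1/\ln(1/\lambda)\approx2/\gamma$. Theorem~\ref{thm:kernel} applies from $a=1/\kappa\approx1/\sqrt\gamma$ onwards.

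\begin{proof}[Proof sketch]
Let $u=\sum_te^{-st}P^t\phi$ with $s$ slightly below $\ell(r)$. Then $u^{1/(r+1)}$ has Rayleigh quotient above $\lambda$, so it cannot be concentrated on a small set. A truncated version of this fact lets us enlarge the effective support of $\phi$ by a factor of about $e^{2d}$ in some number $t$ of steps, while its height drops by a factor $e^{(r+1)d-st}$. We repeat this with a large constant $d$, raising $s$ when we are behind schedule and lowering it when we are ahead.
\end{proof}

The full proof is in Appendix~\ref{app:kernel}.

\section{Conclusion and Open Problems}

With arbitrary initial states, users and trajectory length are interchangeable in \eqref{eq:H} only above a threshold. For general chains the threshold is $T_*$, and below it the number of users grows doubly exponentially. For reversible chains the threshold is lower and the loss is polynomial, with exponent $\psi$. Three questions remain.
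\begin{itemize}[leftmargin=1em]
\item \textbf{Few states.} Theorem~\ref{thm:below}(i) needs $S\gtrsim z\Lambda^2$. We do not know the location of the threshold when $S\ll\Lambda^2$.
\item \textbf{The critical window.} For $z=O(\ln S)$, the bounds in Theorem~\ref{thm:below} do not determine the dependence on $S$.
\item \textbf{Vanishing gap and error.} Theorem~\ref{thm:rev} fixes $\gamma$ and $\alpha$. The exponent is open when they decay polynomially in $p$, and at $a=1/\kappa$.
\end{itemize}

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system and has not been refereed.

\begin{thebibliography}{99}\small
\bibitem{ASZ} J.~Acharya, Z.~Sun, H.~Zhang. Differentially private Assouad, Fano, and Le Cam. \emph{ALT}, 2021.
\bibitem{BKW} E.~Bensimon, A.~Kontorovich, G.~Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.
\bibitem{BL} Y.~Bilu, N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
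\bibitem{CDL} S.~O.~Chan, Q.~Ding, S.~H.~Li. Learning and testing irreducible Markov chains via the $k$-cover time. \emph{ALT}, 2021.
\bibitem{CFM} F.~Chung, V.~Faber, T.~Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{GKKMMZ} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, C.~Zhang. User-level differential privacy with few examples per user. \emph{NeurIPS}, 2023.
\bibitem{GMM} S.~Gou\"ezel, F.~Math\'eus, F.~Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. \emph{Groups Geom. Dyn.}, 2015.
\bibitem{GGU} D.~Gupta, C.~Guzm\'an, E.~Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.
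\bibitem{KMMMU} G.~Kamath, M.~Majid, A.~Moitra, A.~Mouzakis, J.~Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.
\bibitem{KKMN} A.~Korolova, K.~Kenthapadi, N.~Mishra, A.~Ntoulas. Releasing search queries and clicks privately. \emph{WWW}, 2009.
\bibitem{LD} L.~Leskel\"a, M.~Dreveton. Robust estimation of a Markov chain transition matrix from multiple sample paths. \emph{Statistica Neerlandica} 80(1), 2026. Numbering as in arXiv:2506.20325.
\bibitem{LP} D.~Levin, Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd edition. AMS, 2017.
\bibitem{LuP} E.~Lubetzky, Y.~Peres. Cutoff on all Ramanujan graphs. \emph{Geom. Funct. Anal.}, 2016.
\bibitem{Moser} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 1961.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 2013.
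\bibitem{Neely} M.~Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 2015.
\bibitem{WK} G.~Wolfer, A.~Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. \emph{Bernoulli}, 2021.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas and Results}

Our constructions use three elementary facts about a stochastic matrix $P$ with a positive stationary vector $\pi$.
\begin{itemize}[leftmargin=1em]
\item If $\norm{P-\Pi}\le\lambda$, then $P$ is ergodic and $\gamma_{ps}(P)\ge\gamma$.
\item $\norm{P-\Pi}$ is the second singular value of $P$ on $L^2(\pi)$. Hence $\norm{P-\Pi}\le\norm G$ whenever $P-G$ has rank one.
\item \emph{Cloning} replaces a state by $k$ copies, one of which is chosen uniformly at each visit. It divides the mass of that state by $k$ and preserves reversibility. It also preserves $\norm{P-\Pi}$, since the new matrix annihilates the mean-zero functions supported on the copies.
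\end{itemize}

\begin{lemma}\label{lem:gap}
If $\gamma_{ps}(P)\ge\gamma$, then $\norm{P^t-\Pi}\le2\lambda^t$ for all $t\ge0$, and
\[
Q(B,B^c)=Q(B^c,B)\ge\gamma\pi(B)/4\qquad\text{whenever }\pi(B)\le1/2 .
\]
If $P$ is also reversible, then $\norm{P-\Pi}\le\lambda$.
\end{lemma}
\begin{proof}
Some $k\le1/\gamma$ satisfies $\norm{P^k-\Pi}^2\le1-k\gamma\le\lambda^{2k}$. So $\norm{P^t-\Pi}\le\lambda^{t-k+1}\le\sqrt e\,\lambda^t$. In the reversible case $\norm{P^k-\Pi}=\norm{P-\Pi}^k$. The two flows are equal by stationarity, and
\[
kQ(B,B^c)\ge\langle\one_B,P^k\one_{B^c}\rangle\ge\bigl(1-\sqrt{1-k\gamma}\bigr)\pi(B)\pi(B^c)\ge k\gamma\pi(B)/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hub}
Suppose that every path from $x$ to $y$ passes through a state $o$. Let $\tau$ be the hitting time of $o$ from $x$ under $P$, and let $\tau^*$ be an independent hitting time of $o$ from $y$ under $P^*$. Then $P^t(x,y)\le(\pi_y/\pi_o)\,\PP(\tau+\tau^*\le t)$.
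\end{lemma}
\begin{proof}
Split each path at its first and last visits to $o$, and reverse the last piece. This gives
\[
P^t(x,y)=\sum_{k+k'\le t}\PP(\tau=k)\,P^{t-k-k'}(o,o)\,\frac{\pi_y}{\pi_o}\,\PP(\tau^*=k').\qedhere
\]
\end{proof}

\begin{lemma}[Hidden signs]\label{lem:signs}
Let $P$ have at most $S/2$ states, with $\norm{P-\Pi}\le\lambda$, $\min_i\pi_i\ge2p$ and $\max_i\pi_i\ge2Sp$. Let $x,y$ be states and let $J$ be a set with $P(y,J)\ge1/8$. Let $M_j$ be the number of $t\le T-2$ with $\{X_t,X_{t+1}\}=\{y,j\}$. If $\PP_x(M_j>0)\le h$ and $\EE_xM_j\le v$ for all $j\in J$, then
\[
\Ni\ge c\max\Bigl\{\frac1h,\ \frac1{\alpha^2v},\ \frac1{\alpha\eps v}\Bigr\}.
\]
The first two bounds hold without privacy. If $P$ is reversible, all three hold for the reversible class.
\end{lemma}
\begin{proof}
Put $b=80\alpha\le1/2$. For $\omega\in\{\pm1\}^J$, let $W_{yj}=W_{jy}=\omega_j$ for $j\in J$, and let the other entries of $W$ be zero. On pairs (state, sign) define
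\[
P_\omega\bigl((i,s),(j,s')\bigr)=P_{ij}\,\frac{1+bW_{ij}ss'}2 .
\]
The state $(i,s)$ has stationary mass $\pi_i/2$, and $P_\omega$ is reversible if $P$ is. On functions even in the sign, $P_\omega$ acts as $P$. On odd functions it acts as the matrix $(bW_{ij}P_{ij})$, whose norm is at most $b\le\lambda$. Cloning a heaviest state until there are $S$ states therefore gives a member of $\mathcal C(S,p,\gamma)$. We may ignore the cloning, because the labels of the copies can be simulated entry by entry and merged in the output. Start every trajectory at $(x,+)$.

Given an accurate estimator, let $\widehat\omega_j$ be the sign of $\widehat P((y,+),(j,+))-\widehat P((y,+),(j,-))$. A wrong sign contributes at least $bP_{yj}$ to the error of this row. So when the estimator succeeds, the wrong coordinates have total weight at most $1/10$ under the weights $P_{yj}/P(y,J)$. For uniform $\omega$, some $j$ thus has $\PP(\widehat\omega_j\ne\omega_j)\le1/4+1/10$. Hence there are $\omega,\omega'$ differing only at $j$ whose output laws are at total variation distance at least $0.3$. We bound this distance from above in three ways.

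The unsigned trajectories have the same law under $\omega$ and $\omega'$. Given them, the products of consecutive signs are independent, and their laws differ only at crossings of $\{y,j\}$. So the distance is at most $Nh$. Each crossing contributes $b\ln\frac{1+b}{1-b}\le3b^2$ to the relative entropy, so by Pinsker's inequality the distance is at most $\sqrt{3b^2Nv/2}$.

Finally, generate the signs as follows. On a step with $W_{ij}\neq0$, with probability $b$ multiply the previous sign by $W_{ij}$. In all other cases draw a fresh uniform sign. Use the same randomness for $\omega$ and $\omega'$. A run of disagreements can start only at a crossing of $\{y,j\}$, with probability at most $b$, and it survives each later step with probability at most $1/2$. So the two datasets differ in at most $2bNv$ entries in expectation. Changing one entry moves the output law by at most $e^\eps-1+\delta\le3\eps$ in total variation. The distance is therefore at most $6b\eps Nv$.
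\end{proof}

\paragraph{The estimator.}
Let $K_{ij}$ be the total number of transitions from $i$ to $j$, and let $K_i=\sum_jK_{ij}$. Draw independent $Z_{ij}\sim\mathrm{Lap}(4/\eps)$. For $\beta\ge0$, let $\widehat P^\beta$ be the matrix $([K_{ij}+Z_{ij}-\beta]_+)$ with its rows normalized, where a zero row is replaced by the uniform distribution. The counts have $\ell_1$-sensitivity $4$, so $\widehat P^\beta$ is item-level $\eps$-DP.

Put $\alpha_0=\alpha/12$. Define the \emph{effective support size} of row $i$ as a real $k_i\in[1,S]$ with
\begin{equation}\label{eq:support}
\sum_j\min\{P_{ij},\alpha_0/k_i\}=\alpha_0 .
\end{equation}
It exists by continuity, since the sum is at least $\alpha_0$ at $k_i=1$ and at most $\alpha_0$ at $k_i=S$.

\begin{lemma}\label{lem:est}
The probability that $K_i\ge n_i$ for all $i$ and yet $\rho(\widehat P^\beta,P)>\alpha$ is at most $1/20$ in each of the following cases:
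\begin{enumerate}[label=(\alph*)]
\item $\beta=0$ and $n_i=C\bigl(S/\alpha^2+S/(\alpha\eps)\bigr)$;
\item $\beta=12\ln(5S)/\eps$ and $n_i=Ck_i\ln S/(\alpha^2\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate the trajectories by reading the successors of each state $i$ from an i.i.d.\ list with law $P_{(i,\cdot)}$. Then $\overline P_{ij}=K_{ij}/K_i$ is the empirical law of the first $K_i$ entries of that list. On an alphabet of size $m$, the probability that some prefix of length at least $n$ has empirical $\ell_1$ error above $\alpha_0$ is at most $2^me^{-n\alpha_0^2/2}$. This follows from the maximal inequality for Hoeffding's supermartingale and a union bound over subsets. We also use the inequality $\bigl\|u/\norm u_1-w/\norm w_1\bigr\|_1\le2\norm{u-w}_1/\norm w_1$ for nonnegative vectors.

(a) Since $\EE e^{\eps|Z_{ij}|/8}=2$, we have $\sum_j|Z_{ij}|\le16S/\eps$ except with probability $e^{-S}$. Outside the exceptional events, the error in row $i$ is at most $\alpha_0+32S/(\eps K_i)\le\alpha$. Take a union bound over rows.

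(b) Let $\vartheta=\alpha_0/k_i$. By \eqref{eq:support}, at most $k_i$ entries of row $i$ are at least $\vartheta$, and the others have total mass at most $\alpha_0$. Merge the others into one symbol and apply the bound above. This gives $\norm{\overline P_{(i,\cdot)}-P_{(i,\cdot)}}_1\le3\alpha_0$ for all rows with $K_i\ge n_i$, except with probability $1/40$. Except with probability $1/125$, all $|Z_{ij}|$ are at most $\beta$. In that case noise and thresholding change $K_{ij}$ by at most $K_{ij}\wedge2\beta$. Since $2\beta/K_i\le\vartheta$, the additional error is at most $2\sum_j(\overline P_{ij}\wedge\vartheta)\le8\alpha_0$. The total is at most $11\alpha_0$.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:above}}\label{app:above}

\paragraph{Upper bound.}
We use the stationary case of \cite[Proposition~6.3]{LD}. For $M$ independent stationary trajectories of a chain with $\gamma_{ps}\ge\gamma$, each with $n$ transitions, it states that
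\[
\PP\Bigl(\Bigl|\frac{K_i}{Mn}-\pi_i\Bigr|\ge s\Bigr)\le2\exp\Bigl(-\frac{\gamma Mns^2}{16(1+1/(\gamma n))\pi_i+40s}\Bigr).
\]
Let $t_0=\lceil T_*+11/\gamma\rceil$. By Lemma~\ref{lem:gap}, $|P^{t_0}(x,y)/\pi_y-1|\le2\lambda^{t_0}/p\le0.01$ for all $x,y$. So we can mark each trajectory independently with probability $0.99$, in such a way that a marked trajectory is stationary from time $t_0$. By Markov's inequality, at least $N/2$ are marked with probability at least $0.98$.

Each marked trajectory has $n=T-1-t_0\ge(T-T_*)/2\ge1/\gamma$ further transitions. Taking $s=\pi_i/2$ shows that $K_i\ge Np(T-T_*)/8$ for all $i$, except with probability $0.02+2S\exp(-c\gamma Np(T-T_*))$. Lemma~\ref{lem:est}(a) completes the proof.

\paragraph{Sampling and privacy terms.}
Take $P=\Pi$ on $\lfloor S/2\rfloor$ states. Give $y$ mass $2p$, give $x$ mass $3/4-2p$, and spread mass $1/4$ evenly over the set $J$ of remaining states. Then $\EE_xM_j\le2T\pi_y\pi_j\le CTp/S$. Lemma~\ref{lem:signs} gives the first two terms.

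\paragraph{Mixing term.}
Give mass $p$ to every state of $[S]$ except the starting state $x$, and form $m=\lfloor(S-1)/2\rfloor$ disjoint pairs not containing $x$. Let the permutation matrix $R$ swap or fix each pair according to independent fair bits, and fix the other states. The chain $(1-\gamma)R+\gamma\Pi$ is reversible and belongs to $\mathcal C(S,p,\gamma)$. A pair can be entered only by a draw from $\pi$, and each step makes a draw into a given pair independently with probability $2\gamma p$.

Suppose that $NT\le\ln S/(8\gamma p)$. The number $Y$ of unvisited pairs has $\EE Y\ge me^{-4\gamma pNT}\ge m/\sqrt S$. Its variance is at most its mean, because $1-4\gamma p\le(1-2\gamma p)^2$. So $Y>0$ with probability at least $0.9$. Given the data, the bit of an unvisited pair is uniform, and its two values give rows at distance $2(1-\gamma)\ge1$. Every estimator therefore fails with probability at least $0.45$. \qed

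\subsection{Proof of Theorem~\ref{thm:below}, Parts (i) and (iii)}\label{app:lower}

Let $n$ be an integer with $1\le n\le z/(64e^7)$. Since $z\le1/p$, we have $64np<1$ and $\Lambda\ge2$.

\paragraph{Rates and masses.}
For $j\ge1$ put
\[
q_j=\min\{1,\ \gamma(n+j),\ \gamma n\Lambda\},\qquad g_j=\gamma/q_j\le1/2 .
\]
Define $F_0=0$, $F_1=2pq_1$ and $F_j=F_{j-1}/(1-g_j)$ for $j\ge2$, and let $w_j=F_j/q_j$. Then $F_j-F_{j-1}\ge\gamma w_j$ for all $j\ge1$. For $j\ge2$ we have $w_j/w_{j-1}=q_{j-1}/(q_j-\gamma)\ge1$, so $w_j\ge w_1=2p$.

We have $4p\gamma\le F_1\le4np\gamma<\gamma/16$. Let $L$ be the first index with $F_L\ge\gamma/16$. Then $F_L\le\gamma/8$, so $\sum_{j\le L}w_j\le1/8$. Moreover $\sum_{j\le L}g_j\le1/2+\ln(F_L/F_1)\le\Lambda$. Since $g_j\ge\max\{\gamma,1/(n\Lambda)\}$, we obtain
\begin{equation}\label{eq:LV}
L\le\min\{\Lambda/\gamma,\ n\Lambda^2\},\qquad
V:=\sum_{j\le L:\ q_j<1}g_j^2\le\sum_{j\ge1}\frac1{(n+j)^2}+\frac1{n\Lambda}\sum_{j\le L}g_j\le\frac2n .
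\end{equation}

\paragraph{Construction of the chain.}
The states lie on a directed path
\[
x_1\to\dots\to x_L\to o\to y_L\to\dots\to y_1,
\]
and we write $x_{L+1}=y_{L+1}=o$. Set $\pi(x_j)=\pi(y_j)=w_j$ for $j\le L$, and give $o$ the remaining mass, which is at least $3/4$. Define a matrix $G$ by
\[
G(x_j,x_j)=G(y_j,y_j)=1-q_j,\qquad
\pi(x_j)G(x_j,x_{j+1})=\pi(y_{j+1})G(y_{j+1},y_j)=F_j\qquad(j\le L),
\]
with all other entries zero. Let $R_i=\sum_kG_{ik}$ and $R^*_k=\sum_i\pi_iG_{ik}/\pi_k$. For $j\le L$,
\[
R_{x_j}=R^*_{y_j}=1,\qquad R_{y_j}=R^*_{x_j}=1-\frac{F_j-F_{j-1}}{w_j}\le1-\gamma,\qquad R_o=R^*_o=\frac{F_L}{\pi_o}\le1-\gamma .
\]
Since $\pi(R)=\pi(R^*)<1$, the matrix
\[
P_{ik}=G_{ik}+\frac{(1-R_i)\,\pi_k(1-R^*_k)}{1-\pi(R)}
\]
is stochastic and has stationary vector $\pi$. Whenever $G_{ik}>0$ we have $R_iR^*_k\le1-\gamma$. By Cauchy--Schwarz,
\[
\norm{Gf}^2\le\sum_{i,k}\pi_iR_iG_{ik}f_k^2\le(1-\gamma)\norm f^2 .
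\]
As $P-G$ has rank one, $\norm{P-\Pi}\le\lambda$.

\paragraph{The passage time.}
The rank-one term vanishes in the rows of $x_1,\dots,x_L$ and in the columns of $y_1,\dots,y_L$. So Lemma~\ref{lem:hub} applies to $x=x_1$ and $y=y_1$. Both $\tau$ and $\tau^*$ are sums of independent geometric variables with parameters $q_1,\dots,q_L$, and both have mean $\bar\tau=\sum_{j\le L}1/q_j$.

Let $\bar\gamma=-\ln(1-\gamma)\in[\gamma,2\gamma]$. If $q_j=1$, then $-\ln(1-g_j)=\bar\gamma/q_j$. Otherwise $-\ln(1-g_j)\le g_j+g_j^2\le\bar\gamma/q_j+g_j^2$. Summing over $j$ gives
\[
\bar\gamma\bar\tau\ \ge\ \ln\frac{F_L}{F_1}-V\ \ge\ \ln\frac1{64np}-2\ \ge\ \frac{\bar\gamma T}2+5,
\]
where the last step is the assumption $z\ge64e^7n$. Hence $T\le2\bar\tau-5/\gamma$.

A geometric variable $Y$ with parameter $q$ satisfies $\EE e^{-s(Y-\EE Y)}\le e^{s^2\EE Y^2/2}\le e^{s^2/q^2}$ for $s\ge0$, and it is constant if $q=1$. With $s=\gamma n$, \eqref{eq:LV} gives $\EE e^{-s(\tau+\tau^*-2\bar\tau)}\le e^{2n^2V}\le e^{4n}$. By Markov's inequality and Lemma~\ref{lem:hub},
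\begin{equation}\label{eq:tail}
P^t(x,y)\le\tfrac83\,p\,e^{-n}\,e^{-\gamma n(T-t)}\qquad(t\le T).
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:tail}, the expected number of visits to $y$ before time $T$ is at most $\frac83pe^{-n}/(\gamma n)$. A trajectory that visits $y$ either ends there or leaves it, and it leaves with probability $q_1\le2\gamma n$ per visit. So $y$ is visited with probability at most $8pe^{-n}$. Provided that $2L+1\le S/2$, Lemma~\ref{lem:signs} applies with $J$ the whole state space, $h=8pe^{-n}$ and $v=8pe^{-n}/\gamma$.

For (i), take $n=\lfloor z/(64e^7)\rfloor$. Then $2L+1\le3n\Lambda^2\le S/2$. The constant factors are absorbed into $e^{cz}$ because $z\ge C$.

For (iii), take $n=\lceil1/\gamma\rceil$. Then $2L+1\le3\Lambda/\gamma\le S/2$. All $q_j$ equal $1$, so $\tau+\tau^*=2\bar\tau>T$ surely, and we may take $h=0$. \qed

\subsection{Proof of Theorem~\ref{thm:below}, Part (ii)}\label{app:upper}

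The next two lemmas hold for every $P\in\mathcal C(S,p,\gamma)$. They also hold for $P^*$, which lies in the same class.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $u>0$ satisfy $Pu\le(1+s)u$, and let $0<m\le1/2$. There is a set $B$ with $\pi(B)>m$ on which
\[
u\le\exp\Bigl(14\sqrt{\frac{sm}{\gamma p}}\Bigr)\min_iu_i .
\]
\end{lemma}
\begin{proof}
Order the states so that $u_1\le\dots\le u_S$. Let $B_j=\{1,\dots,j\}$ and $\Delta_j=\ln(u_{j+1}/u_j)$. Fix $k$ with $\pi(B_k)\le1/2$, and put $f=u\wedge u_{k+1}$. Then $Pf\le(1+s)f$ on $B_k$ and $Pf\le f$ elsewhere. By stationarity $\sum_{i,l}Q_{il}\ln(f_l/f_i)=0$, so
\[
\sum_{i,l}Q_{il}\Bigl(\frac{f_l}{f_i}-1-\ln\frac{f_l}{f_i}\Bigr)\le s\,\pi(B_k).
\]
Every bracket is nonnegative. For $i<l$ it is at least $\frac12\ln^2(f_l/f_i)\ge\frac12\sum_{i\le j<l,\ j\le k}\Delta_j^2$. Summing and using Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:levels}
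\sum_{j\le k}\pi(B_j)\Delta_j^2\le\frac{8s}\gamma\,\pi(B_k).
\end{equation}
For $m'\le m$, the set $I=\{j:m'/2<\pi(B_j)\le m'\}$ has at most $m'/p$ elements. If it is nonempty, \eqref{eq:levels} with $k=\max I$ gives $\sum_{j\in I}\Delta_j^2\le16s/\gamma$. Hence $\sum_{j\in I}\Delta_j\le4\sqrt{sm'/(\gamma p)}$. Sum this over $m'=m,m/2,m/4,\dots$, and let $B$ be the first $B_j$ with $\pi(B_j)>m$.
\end{proof}

\begin{lemma}[Escape from a state]\label{lem:escape}
Let $1\le n\le\min\{1/\gamma,1/(4p)\}$ and $t_1=\lceil44/\gamma\rceil$. Let $U\ge0$ be an integer random variable, independent of the chain, with $\PP(U\ge k)=(1+\gamma n)^{-k}$. For every $x$ there is a function $f\ge0$ with
\[
\pi_if_i\le\PP_x(X_U=i,\ U\le t_1)\ \text{ for all }i,\qquad \pi(f)\ge\tfrac14e^{-20n},\qquad \norm f^2\le\frac{\pi(f)^2}{np}.
\]
\end{lemma}
\begin{proof}
Let $E$ be a set with $\pi(E)\le np$, and let $u_i=\PP_i(X_U\notin E)$. Then $u>0$ and $Pu\le(1+\gamma n)u$. Lemma~\ref{lem:harnack} gives a set $B$ with $\pi(B)>2np$ on which $u\le e^{20n}u_x$. By stationarity, $\sum_{i\in B}\pi_iu_i\ge\pi(B)-\pi(E)\ge\pi(B)/2$. Hence $u_x\ge\frac12e^{-20n}$. Since $\PP(U>t_1)\le e^{-22n}$, we get
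\begin{equation}\label{eq:escape}
\PP_x(X_U\notin E,\ U\le t_1)\ge\tfrac14e^{-20n}.
\end{equation}
Let $g_i=\PP_x(X_U=i,U\le t_1)/\pi_i$. Let $b$ be the largest value of $g$ with $\pi\{g\ge b\}>np$, and put $f=g\wedge b$. Applying \eqref{eq:escape} to $E=\{g>b\}$ gives the bound on $\pi(f)$. Also $\pi(f)\ge bnp$, so $\norm f^2\le b\,\pi(f)\le\pi(f)^2/(np)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}(ii)]
Let $t=T-2-2t_1$. Then $\lambda^t\le C_1zp$ for a universal $C_1\ge1$. Put $n=4C_1z$. If the constant $c$ in the theorem is small enough, $n$ satisfies the assumptions of Lemma~\ref{lem:escape}. Also $\lambda^t\le np/4<1$, so $t>0$.

Fix $x$ and $y$. Let $f$ be given by Lemma~\ref{lem:escape} for $(P,x)$, let $f^*$ be given by it for $(P^*,y)$, and let $U'$ be an independent copy of $U$. Reversing the last $U'$ steps and using Lemma~\ref{lem:gap},
\[
\PP_x(X_{U+t+U'}=y;\ U,U'\le t_1)\ge\pi_y\langle f,P^tf^*\rangle
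\ge p\,\pi(f)\pi(f^*)\Bigl(1-\frac{2\lambda^t}{np}\Bigr)\ge\frac{p\,e^{-40n}}{32}.
\]
The sum $U+U'$ takes each value with probability at most $\gamma n$. So from any initial state, the number of visits to $y$ during $[t,T-2]$ has mean at least $pe^{-40n}/(32\gamma n)$. This number is at most $2t_1+1\le90/\gamma$.

Let $N\ge e^{C'z}\gamma H/p$ for a large universal $C'$. Since $\gamma H\ge\ln S$, the Chernoff bound for independent bounded variables and a union bound over $y$ show that, with probability at least $0.9$, every $K_y$ is at least $Npe^{-40n}/(64\gamma n)$. This exceeds the threshold in Lemma~\ref{lem:est}(a).
\end{proof}

\section{Proofs of Section~\ref{sec:kernel}}\label{app:kernel}

In this appendix $P$ is reversible and $\norm{P-\Pi}\le\lambda=1/\cosh\kappa$.

\subsection{The Lower Bound in Theorem~\ref{thm:kernel}}

\begin{lemma}[Localized resolvent inequality]\label{lem:local}
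Let $0<\kappa_0<\kappa$, and let $\eta>0$ be small enough that $\nu:=1-(\lambda+\eta)\cosh\kappa_0>0$. Let $r>1$ and $e^s=\cosh(r\kappa_0)/\cosh\kappa_0$. If $u>0$, $Pu\le e^su$ and $\pi\{u>1\}\le\eta$, then
\[
\pi\bigl(u\wedge u^{2/(r+1)}\bigr)\le\Bigl(1+\frac{e^s}{(1-1/r)\nu}\Bigr)\,\pi(u\wedge1).
\]
\end{lemma}
\begin{proof}
Let $E=\{u>1\}$ and $g=u^{1/(r+1)}\one_E$. For $i,j\in E$ put $m_{ij}=Q_{ij}g_ig_j$ and $x_{ij}=\ln(g_j/g_i)$. Then $m$ is symmetric and $x$ is antisymmetric. Let $\partial=\sum_{i\in E,j\notin E}Q_{ij}g_i^2$. With all sums taken over $E\times E$,
\begin{align*}
\sum m_{ij}&=\langle g,Pg\rangle\le\lambda\norm g^2+\pi(g)^2\le(\lambda+\eta)\norm g^2,\\
\sum m_{ij}\cosh x_{ij}&=\sum Q_{ij}g_i^2=\norm g^2-\partial,\\
\sum m_{ij}\cosh(rx_{ij})&=\sum Q_{ij}g_i^2\,u_j/u_i\le e^s\norm g^2 .
\end{align*}
Now $\cosh rx$ is a convex function of $\cosh x$, because $r\sinh(rx)/\sinh x$ increases for $x>0$. Its tangent at $x=\kappa_0$ has slope $b=r\sinh(r\kappa_0)/\sinh\kappa_0\ge re^s$. Thus, for all $x$,
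\[
\cosh rx\ge b\cosh x-(b-e^s)\cosh\kappa_0 .
\]
Summing against $m_{ij}$ and inserting the three relations gives $b\,\partial\ge(b-e^s)\nu\norm g^2$. So $\partial\ge(1-1/r)\nu\norm g^2$.

On the other hand, $g^2\le u$ on $E$. By reversibility,
\[
\partial\le\sum_{j\notin E}\pi_j(Pu)_j\le e^s\,\pi(u\one_{E^c}).
\]
The lemma follows, since $\pi(u\wedge u^{2/(r+1)})=\norm g^2+\pi(u\one_{E^c})$ and $\pi(u\one_{E^c})\le\pi(u\wedge1)$.
\end{proof}

\begin{lemma}[Spreading by a deadline]\label{lem:spread}
For $a>1/\kappa$ and $\xi>0$ there is $A=A(\gamma,a,\xi)$ with the following property. If $\phi$ is $[0,1]$-valued and $\pi(\phi)=e^{-2D}$, then there are $t\le(a+\xi)D+A$ and a $[0,1]$-valued $\phi'$ such that
\[
\pi(\phi')\ge1/A,\qquad P^t\phi\ge e^{-(1+\psi(a)+\xi)D}\phi' .
\]
\end{lemma}
\begin{proof}
Let $\zeta\in(0,1/2)$ be small; it is fixed at the end. By the continuity noted after \eqref{eq:kl}, choose $\kappa_0\in(1/a,\kappa)$ such that
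\begin{equation}\label{eq:psi0}
r-a\ln\frac{\cosh r\kappa_0}{\cosh\kappa_0}\le\psi(a)+\zeta\qquad\text{for all }r\ge1 .
\end{equation}
Choose $\eta$ as in Lemma~\ref{lem:local}. For $s>0$, define $r(s)>1$ by $e^s=\cosh(r(s)\kappa_0)/\cosh\kappa_0$. As $s\to\infty$ we have $(r(s)+1)/s\to1/\kappa_0<a$. So there is $s_+>\zeta$ such that $r(s)+1\le as$ for all $s\ge s_+$. Let $I=[\zeta,s_++1]$, and let $A_1$ bound the factor in Lemma~\ref{lem:local} for all $s\in I$.

\emph{One stage.} Choose $B$ so large that, for all $d\ge1$ and $s\in I$,
\[
e^{(r(s)+1)d}\sum_{t>Bd}e^{-st}\le\frac1{2A_1}.
\]
Then fix $d\ge1$ with $2A_1(Bd+1)\le e^{2\zeta d}$. None of these constants depends on $P$ or $\phi$.

Let $f$ be $[0,1]$-valued with $0<\pi(f)\le\eta e^{-2d}$. Let $s\in I$ and $r=r(s)$, and put
\[
u=e^{(r+1)d}\sum_{t\ge0}e^{-st}P^tf .
\]
Then $u>0$ and $Pu\le e^su$. The term $t=0$ shows that $u\wedge u^{2/(r+1)}\ge e^{2d}f$. It follows that $\pi(u\wedge1)\ge e^{2d}\pi(f)/A_1$. Indeed, this is immediate if $\pi\{u>1\}>\eta$, and otherwise it is Lemma~\ref{lem:local}.

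The map $w\mapsto w\wedge1$ is subadditive, and the terms with $t>Bd$ have total mean at most $\pi(f)/(2A_1)$. Hence some $t\le Bd$ satisfies
\[
\pi\bigl(1\wedge e^{(r+1)d-st}P^tf\bigr)\ge\frac{e^{2d}\pi(f)}{2A_1(Bd+1)}\ge e^{2(1-\zeta)d}\pi(f).
\]
Scaling this function down gives a $[0,1]$-valued $f'$ with
\begin{equation}\label{eq:stage}
\pi(f')=e^{2(1-\zeta)d}\pi(f),\qquad P^tf\ge e^{st-(r+1)d}f' .
\end{equation}
Taking means in \eqref{eq:stage} shows that $st\le(r+1)d$. In particular, $t\le ad$ whenever $s\ge s_+$.

\emph{Choosing the discount rates.} Start from $\phi$ and apply stages as long as the mean is at most $\eta e^{-2d}$. Let $n$ be the number of stages. By \eqref{eq:stage}, $nd\le D/(1-\zeta)$. Stage $k$ uses a rate $s_k$ and returns a time $t_k$. Put $\chi_k=t_k/d-a\in[-a,B]$ and $h=\zeta/(1+a+B)^2$, and define the rates by
\[
s_1=\zeta,\qquad s_{k+1}=\max\{\zeta,\ s_k+h\chi_k\}.
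\]
They stay in $I$, because $h\chi_k\le1$ always and $\chi_k\le0$ when $s_k\ge s_+$.

\emph{Total time.} Since $h\sum_k\chi_k\le s_{n+1}-s_1\le s_++1$, we have
\[
\sum_kt_k\le\frac{aD}{1-\zeta}+\frac{d(s_++1)}h .
\]

\emph{Total loss.} Summing the inequalities $(s_{k+1}-\zeta)^2\le(s_k-\zeta+h\chi_k)^2$ gives
\[
\sum_k(s_k-\zeta)\chi_k\ge-\frac h2\sum_k\chi_k^2\ge-\zeta n .
\]
Hence $\sum_ks_k\chi_k\ge-\zeta(a+1)n$. By \eqref{eq:psi0},
\[
\sum_k\bigl[(r(s_k)+1)d-s_kt_k\bigr]=d\sum_k\bigl[1+r(s_k)-as_k-s_k\chi_k\bigr]\le\frac{1+\psi(a)+\zeta(a+2)}{1-\zeta}\,D .
\]
The inequalities \eqref{eq:stage} can be composed because $P$ preserves order. The final function has mean above $\eta e^{-2d}$. Taking $\zeta$ small in terms of $\gamma$, $a$ and $\xi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kernel}]
Choose $a'\in(1/\kappa,a)$ and $\xi'>0$ with $a'+\xi'\le a$ and $\psi(a')+\xi'\le\psi(a)+\xi$. Apply Lemma~\ref{lem:spread} with $(a',\xi')$ to $\phi_1$ and to $\phi_2$, and let $A'$ be its constant. We obtain functions $\phi_1',\phi_2'$ and times with $t_1+t_2\le aD+2A'$. Choose $t_0$ with $\lambda^{t_0}\le1/(2A'^2)$. Then $\langle\phi_1',P^{t_0}\phi_2'\rangle\ge A'^{-2}-\lambda^{t_0}\ge1/(2A'^2)$, and by reversibility
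\[
\langle\phi_1,P^{t_1+t_0+t_2}\phi_2\rangle=\langle P^{t_1}\phi_1,P^{t_0}P^{t_2}\phi_2\rangle\ge\frac{e^{-(1+\psi(a)+\xi)D}}{2A'^2}.\qedhere
\]
\end{proof}

\subsection{Sharpness}

Let $q_\pm=(1\pm\sqrt\gamma)/2=\lambda e^{\pm\kappa}/2$. For $L_1,L_2\ge1$, define the \emph{biased walk} on $\{-L_1,\dots,L_2\}$ as follows. From a nonzero state it moves towards $0$ with probability $q_+$ and away from $0$ with probability $q_-$, where a move past an endpoint is replaced by holding. From $0$ it moves to each neighbor with probability $q_-$ and holds otherwise.

\begin{lemma}\label{lem:walk}
The biased walk is reversible, with $\pi_j=\pi_0e^{-2\kappa|j|}$, $\pi_0\ge\sqrt\gamma$ and $\norm{P-\Pi}\le\lambda$. For all $r\ge1$ and $t\ge0$,
\[
P^t(-L_1,L_2)\le4\exp\bigl(t\,\ell(r)-2\kappa L_2-(r-1)\kappa(L_1+L_2)\bigr).
\]
\end{lemma}
\begin{proof}
Detailed balance gives $\pi$, and $\sum_{j\in\mathbb Z}e^{-2\kappa|j|}=\coth\kappa=1/\sqrt\gamma$. Deleting the loop at $0$ is a rank-one change. After conjugation by $\sqrt\pi$, the remaining matrix is symmetric and nonnegative. Each row has two nonzero entries, both at most $\sqrt{q_+q_-}=\lambda/2$. So its norm is at most $\lambda$.

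Consider an arm of length $L$, and index its states by their distance $i$ from the endpoint. The function $f(i)=e^{-\kappa i}\cosh(r\kappa i)$ satisfies
\[
q_+f(i+1)+q_-f(i-1)=e^{\ell(r)}f(i),\qquad f(0)=1\le f(-1).
\]
So $e^{-t\ell(r)}f(X_t)$ is a supermartingale until the time $\tau$ at which the walk reaches the center. This gives $\EE e^{-\tau\ell(r)}\le1/f(L)\le2e^{-(r-1)\kappa L}$. Apply this to both arms, and use Markov's inequality and Lemma~\ref{lem:hub}.
\end{proof}

To finish the proof of Theorem~\ref{thm:kernel}, take $L_1=L_2=L\to\infty$ and let $\phi_1,\phi_2$ be the indicators of the two endpoints. Then $D=2\kappa L+O(1)$. For fixed $r$ and $A$ and all $t\le aD+A$, Lemma~\ref{lem:walk} gives
\[
\langle\phi_1,P^t\phi_2\rangle=O\bigl(e^{-(1+r-a\ell(r))D}\bigr).
\]
Optimizing over $r$ rules out every $\xi<0$. \qed

\section{Proofs of Section~\ref{sec:rev}}\label{app:rev}

By \eqref{eq:group}, it suffices to prove the lower bound of Theorem~\ref{thm:rev} for item-level $(\eps,\delta)$-DP and the upper bound for item-level $(\eps/T)$-DP. For $a>1/\kappa$ and $\sigma'\in[0,1]$, write
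\[
\Psi(\sigma')=\sup_{r\ge1}\Bigl\{r+\frac{\sigma'}2(3-r)-a\ell(r)\Bigr\}.
\]
Then $\psi(a,\sigma)=\max\{\Psi(0),\Psi(\sigma)\}$ and $\Psi(\sigma')\le\psi(a,\sigma)+[\sigma'-\sigma]_+$.

\paragraph{Lower bound.}
Let $k=1$ or $k=\lfloor S/4\rfloor$, so that $k=p^{-\sigma'+o(1)}$ with $\sigma'=0$ or $\sigma'=\sigma$. Take the biased walk with
\[
L_1=\Bigl\lfloor\frac1{2\kappa}\ln\frac{\sqrt\gamma}{2p}\Bigr\rfloor,\qquad
L_2=\Bigl\lfloor\frac1{2\kappa}\ln\frac{\sqrt\gamma}{2kp}\Bigr\rfloor .
\]
Both are positive for small $p$, since $Sp\to0$. Clone the state $L_2$ into a set $J$ of $k$ copies, pick $y\in J$, and let $x=-L_1$.

We check the assumptions of Lemma~\ref{lem:signs} for small $p$. Every state has mass at least $2p$, and the center has mass at least $\sqrt\gamma\ge2Sp$. There are at most $\Lambda/\kappa+S/4\le S/2$ states. Finally, $P(y,J)=q_-\ge1/8$.

If $a<1/\kappa$ and $k=1$, then $L_1+L_2>T$ for small $p$. So we may take $h=0$, and no estimator is accurate.

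Now let $a>1/\kappa$. A step inside $J$ joins $y$ to a given copy with probability at most $2/k^2$. By Lemma~\ref{lem:walk}, for each fixed $r\ge1$ we may take
\[
v=\frac{8T}{k^2}\exp\bigl(T\ell(r)-2\kappa L_2-(r-1)\kappa(L_1+L_2)\bigr)
=p^{\,r+\sigma'(3-r)/2-a\ell(r)+o(1)}.
\]
The bound $N\ge c/(\alpha\eps v)$, optimized over $r$ and the two values of $k$, gives $\Ni^{\mathrm{rev}}\ge\eps^{-1}p^{-\psi(a,\sigma)+o(1)}$.

\paragraph{Upper bound.}
Let $a>1/\kappa$, let $P\in\mathcal C(S,p,\gamma)$ be reversible, and fix states $x$ and $y$. Write the effective support size from \eqref{eq:support} as $k_y=p^{-\sigma'}$, so that $0\le\sigma'\le\min\{1,\sigma+o(1)\}$. Put $\vartheta=\alpha_0/k_y$ and
\[
\phi_1=\frac p{\pi_x}\one_{\{x\}},\qquad \phi_2(j)=\frac p{\pi_j}\min\Bigl\{1,\frac{P_{yj}}\vartheta\Bigr\}.
\]
Both functions take values in $[0,1]$, with $\pi(\phi_1)=p$ and $\pi(\phi_2)=k_yp$. So $D=w\Lambda$ in Theorem~\ref{thm:kernel}, where $w=1-\sigma'/2\in[1/2,1]$. By reversibility, $P_{jy}=\pi_yP_{yj}/\pi_j\ge\vartheta\phi_2(j)$. Therefore
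\[
p\,P^{t+1}(x,y)\ge\vartheta\,\langle\phi_1,P^t\phi_2\rangle\qquad(t\ge0).
\]
Apply Theorem~\ref{thm:kernel} with a time parameter slightly below $a/w$. Since $a/w\in[a,2a]$ and $\psi$ is continuous, this parameter can be taken from a fixed finite grid, so the constants do not depend on $P$, $x$ or $y$. We obtain a time $t'\le T-2$ with
\[
P^{t'}(x,y)\ge p^{\,\sigma'-1+w(1+\psi(a/w))+o(1)}=k_y\,p^{\Psi(\sigma')+o(1)}\ge k_y\,p^{\psi(a,\sigma)+o(1)},
\]
uniformly in $P$, $x$ and $y$. The equality uses $w\,\psi(a/w)=\sup_{r\ge1}\{wr-a\ell(r)\}$.

Fix $\xi>0$ and let $N=\lceil\eps^{-1}p^{-\psi(a,\sigma)-\xi}\rceil$. For small $p$ and any initial distributions, the expected number of users who depart from $y$ is at least $2k_y\eps^{-1}p^{-\xi/2}$. By the Chernoff bound and a union bound over $y$, with probability $1-o(1)$ we have $K_y\ge k_y\eps^{-1}p^{-\xi/2}$ for every $y$. Since $T$ and $\ln S$ are $O(\Lambda)$ and $\alpha$ is fixed, this exceeds the threshold of Lemma~\ref{lem:est}(b) at privacy level $\eps/T$. So the estimator is accurate. As $\xi$ was arbitrary, Theorem~\ref{thm:rev} follows. \qed

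\end{document}
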